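\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\xM}{\xi_{\max}}
\newcommand{\xm}{\xi_{\min}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\STP}{\mathrm{STP}}

\begin{document}
\title{Total Positivity for a Discrete-Time Preemptive Priority Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the two queue lengths depend on each other in a stable discrete-time preemptive priority queue with Bernoulli arrivals and geometric services. The arrival and service probabilities are $p,\mu_h$ for the high-priority class and $q,\mu_l$ for the low-priority class. We regard the joint stationary distribution as an infinite matrix and determine its exact order of total positivity for all stable parameters. The order is always odd or infinite, and every odd number occurs. When $\mu_l\le\mu_h$, all minors are positive if and only if
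\[
\frac{p(1-\mu_h)}{(1-p)\mu_h}\le 17-12\sqrt2,
\]
whatever the low-priority load. When $\mu_l>\mu_h$, one more explicit inequality is needed. The proofs rest on exact tail asymptotics for minors of every size along the low-priority direction, which turn out to decide total positivity of the whole matrix. The classification carries over to the two-class $M/M/1$ preemptive priority queue.
\end{abstract}

{\small
\noindent{\bf MSC(2020):} 60K25, 60E15, 15B48, 60J10.

\noindent{\bf Keywords:} Priority queue $\cdot$ Stationary distribution $\cdot$ Total positivity $\cdot$ Exact tail asymptotics}

\section{Introduction}

The two-class preemptive priority queue is the basic model of a server shared by urgent and ordinary work, and much is known about its joint stationary distribution $\pi_{i,j}$. Here $i$ and $j$ count the high- and low-priority customers. In continuous time, Miller \cite{M81} computed it by the matrix-geometric method, and Sleptchenko, Selen, Adan and van Houtum \cite{SSAH} treated any number of classes. Abate and Whitt \cite{AW} showed that low-priority waiting times often have non-exponential tails, and Li and Zhao \cite{LZ} found the exact tail asymptotics of $\pi_{i,j}$. Song, Liu and Dai \cite{SLD} found them for the discrete-time model with $\mu_l\le\mu_h$. As $j\to\infty$, the decay is geometric with a prefactor $1$, $j^{-1/2}$ or $j^{-3/2}$.

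In each regime the ratios $\pi_{i+1,j}/\pi_{i,j}$ converge as $j\to\infty$. Since low-priority customers pile up while high-priority customers are present, one may expect the ratios to \emph{increase} to their limits. This is likelihood ratio dependence in the sense of Lehmann \cite{L66}, and it says that all $2\times2$ minors of $\Pi=(\pi_{i,j})$ are nonnegative. Larger minors control finer properties. If those of size at most $k$ are nonnegative, then conditional expectation given one queue length cannot add sign changes to a function of the other that has fewer than $k$ of them; see Karlin \cite{K68}. We therefore ask: up to what order is $\Pi$ totally positive? We know of no earlier treatment of this question, in discrete or continuous time. The known asymptotics do not settle it even for order two, because their leading term has rank one and cancels in the minors.

In this paper we answer the question for all stable parameters of the model in \cite{SLD}. The matrix obtained by summing $\pi_{i,j}$ over the high-priority tail is always totally positive (Theorem \ref{t-tail}), but $\Pi$ itself can fail at order two. For each $n\ge1$, a single explicit inequality decides whether $\Pi$ is totally positive of order $2n$, and order $2n+1$ then follows (Theorem \ref{t-order}). Every odd number is the exact order of some queue. Total positivity of all orders has a sharp threshold (Theorem \ref{t-inf}). For $\mu_l\le\mu_h$, it holds exactly when the decay rate of the high-priority marginal is at most $17-12\sqrt2\approx0.0294$. On the way we extend the three types of tail asymptotics from entries to minors of every size (Theorem \ref{t-asy}).

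We use the spectral method of Karlin and McGregor \cite{KM1}. It has been applied to fluid queues driven by birth--death processes, see Scheinhardt \cite{S98}, and related integral formulas for a non-preemptive priority queue are due to Zuk and Kirszenblat \cite{ZK}. Total positivity of arrays generated by a tridiagonal matrix is classical; see Karlin and McGregor \cite{KM2} and Chen, Liang and Wang \cite{CLW}. Once the right tridiagonal matrix is found, Theorem \ref{t-tail} is a result of that kind. The main work concerns $\Pi$, whose rows are \emph{differences} of the rows of such an array.

Section 2 describes the model, and Section 3 derives the spectral representation. Section 4 reduces the signs of the minors to one convex function. Section 5 gives the asymptotics of the minors, and Section 6 proves the classification. Section 7 treats continuous time.

\section{Model description and fundamental form}

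We consider the early arrival system of \cite{SLD}. Write $\bar x=1-x$. Let $p,q,\mu_h,\mu_l\in(0,1)$, $\rho_h=p/\mu_h$ and $\rho_l=q/\mu_l$. Throughout we assume the stability condition $\rho=\rho_h+\rho_l<1$. We assume neither $\mu_l\le\mu_h$ nor the normalization $p+q+\mu_h+\mu_l=1$ used in \cite{SLD}. Put
\[
\alpha=p\bar\mu_h,\quad \beta=\bar p\mu_h,\quad \sigma=1-\alpha-\beta,\quad \kappa=\bar p\mu_l,\quad w=\alpha/\beta<1 .
\]

Let $Q_1$ and $Q_2$ be the numbers of high- and low-priority customers. In one slot, $Q_2$ first increases by one with probability $q$. Independently of this, the following happens.
\begin{itemize}
\item If $Q_1\ge1$, then $Q_1$ changes by $+1,0,-1$ with probabilities $\alpha,\sigma,\beta$.
\item If $Q_1=0$, then $Q_1$ becomes $1$ with probability $\alpha$. With probability $\kappa$ it stays at $0$ and one low-priority customer, if there is any, departs. Otherwise nothing more happens.
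\end{itemize}
These are the transition probabilities of \cite[Section 2]{SLD}. Let $\pi_{i,j}$ be the stationary distribution, and define
\[
\tau_{i,j}=\sum_{m\ge i}\pi_{m,j},\qquad \Theta_i(y)=\sum_{j\ge0}\tau_{i,j}y^j\quad(0\le y\le1),\qquad \Pi=(\pi_{i,j}),\qquad T=(\tau_{i,j}).
\]
Since $Q_1$ is a birth--death chain, $\Theta_i(1)=w^i$.

Let $u=\bar q+qy$. No low-priority customer departs in a slot that ends with $Q_1\ge1$. Hence
\begin{equation}\label{e-int}
\Theta_i=u(\alpha\Theta_{i-1}+\sigma\Theta_i+\beta\Theta_{i+1}),\qquad i\ge1.
\end{equation}
Balancing the flow between $\{Q_2\le j\}$ and its complement gives
\begin{equation}\label{e-cut}
q(\tau_{0,j}-\kappa\pi_{0,j})=\bar q\kappa\pi_{0,j+1}.
\end{equation}
We multiply by $y^{j+1}$, sum over $j$ and use $\pi_{0,j}=\tau_{0,j}-\tau_{1,j}$ to get
\begin{equation}\label{e-bd}
\bar q\Theta_0=u(\bar\kappa\Theta_0+\kappa\Theta_1)+\bar qc,\qquad c=\kappa\pi_{0,0}.
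\end{equation}
Taking $y=1$ shows that
\begin{equation}\label{e-c}
\bar qc=\kappa(1-w)-q=\mu_l(1-\rho)>0 .
\end{equation}
With $\Theta=(\Theta_0,\Theta_1,\dots)^{\top}$ and the coordinate vectors $e_0,e_1,\dots$, equations \eqref{e-int} and \eqref{e-bd} combine into the fundamental form
\begin{equation}\label{e-ff}
(I-uM)\Theta(y)=c\,e_0,\qquad
M=\begin{pmatrix}\bar\kappa/\bar q&\kappa/\bar q&&\\ \alpha&\sigma&\beta&\\ &\alpha&\sigma&\ddots\\ &&\ddots&\ddots\end{pmatrix}.
\end{equation}
Row $0$ of $M$ sums to $1/\bar q$, and all other rows sum to $1$.

\section{Kernel equation and spectral representation}

Put $b_0=1$ and $b_i=\kappa w^{1-i}/(\bar q\alpha)$ for $i\ge1$. Then $b_iM_{i,i+1}=b_{i+1}M_{i+1,i}$, so $M$ is a bounded self-adjoint operator on the weighted space $\ell^2(b)$. Let $\nu$ be its spectral probability measure at $e_0$. We write $\xm$ and $\xM$ for the least and greatest points of the support of $\nu$.

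Define polynomials $U_i$ by $U_0=1$ and $xU_i(x)=\sum_mM_{i,m}U_m(x)$, that is,
\begin{equation}\label{e-U}
U_1=\frac{\bar qx-\bar\kappa}{\kappa},\qquad xU_i=\alpha U_{i-1}+\sigma U_i+\beta U_{i+1}\quad(i\ge1).
\end{equation}
The polynomial $U_i$ has degree $i$ and leading coefficient $\ell_i>0$, where $\ell_0=1$ and $\ell_i=\bar q/(\kappa\beta^{i-1})$ for $i\ge1$. By induction $U_i(M)e_0=e_i/b_i$. Thus, for $f$ continuous on the spectrum of $M$,
\begin{equation}\label{e-KM}
(f(M)e_0)_i=\int fU_i\,d\nu .
\end{equation}
It also follows that $e_0$ is cyclic, so the spectrum of $M$ is the support of $\nu$.

To find $\nu$, let
\begin{equation}\label{e-X}
X(r)=\frac\alpha r+\sigma+\beta r=\frac{(p+\bar pr)(\bar\mu_h+\mu_hr)}{r},\qquad
g(r)=r\big(\bar qX(r)-\bar\kappa-\kappa r\big).
\end{equation}
The kernel equation of \cite{SLD} is $uX(1/x)=1$. The function $g$ is a polynomial of degree at most two. Put
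\[
\xi_\pm=X(\pm\sqrt w)=\sigma\pm2\sqrt{\alpha\beta}=\big(\sqrt{\bar p\bar\mu_h}\pm\sqrt{p\mu_h}\big)^2,\qquad
\delta=\bar\kappa+\kappa\sqrt w-\bar q\xi_+ .
\]
Then $g(\sqrt w)=-\delta\sqrt w$, and
\begin{equation}\label{e-gap}
1-\xi_+=\beta(1-\sqrt w)^2,\qquad \xi_+-\xi_-=4\beta\sqrt w .
\end{equation}
The measure $\nu$ belongs to a known family \cite{SY}. The next lemma gives the facts about it that we need.

\begin{lem}\label{l-nu}
The support of $\nu$ lies in $[0,1)$. The polynomial $g$ has exactly one zero $r_1$ in $(0,1)$. Moreover, the following hold.
\begin{description}
\item[(i)] On $[\xi_-,\xi_+]$ the measure $\nu$ has the density
\[
\nu'(x)=\frac{\bar q\kappa S(x)}{\pi\,[E(x)^2+\kappa^2S(x)^2]},
\]
where $S(x)=\sqrt{(\xi_+-x)(x-\xi_-)}/(2\beta)$ and $E(x)=\bar\kappa+\kappa(x-\sigma)/(2\beta)-\bar qx$.
\item[(ii)] If $\delta\le0$, then $\xM=\xi_+$. If $\delta>0$, the only mass above $\xi_+$ is an atom at $\xM=X(r_1)$, and $G(z)=\int(z-x)^{-1}d\nu(x)$ is negative for $\xi_+<z<\xM$.
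\item[(iii)] The polynomial $g$ has at most one negative zero $r_2$, and it is simple. If $r_2$ exists and $r_2>-\sqrt w$, the only mass below $\xi_-$ is an atom at $X(r_2)$, and $\mu_l>\mu_h$. Otherwise $\xm=\xi_-$.
\end{description}
\end{lem}

\begin{proof}
We have $g(0)=\bar q\alpha>0$, $g(w)=w\bar qc>0$ and $g(1)=-q<0$. So the zeros of $g$ are real and simple, exactly one zero $r_1$ lies in $(0,1)$, and $r_1>w$. At most one zero is negative.

The map $X$ is a conformal bijection from $\{0<|r|<\sqrt w\}$ onto $\mathbb C\setminus[\xi_-,\xi_+]$. For such $r$ the vector $(r^i)_{i\ge0}$ lies in $\ell^2(b)$, and $X(r)I-M$ maps it to $\frac{g(r)}{\bar qr}e_0$. Therefore
\begin{equation}\label{e-G}
G(X(r))=\frac{\bar qr}{g(r)},
\end{equation}
first for non-real $X(r)$ and then by continuation. Outside $[\xi_-,\xi_+]$, the measure $\nu$ thus consists of atoms at the points $X(r)$ with $g(r)=0$ and $|r|<\sqrt w$.

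(i) As $z=X(r)$ tends to $x\in(\xi_-,\xi_+)$ from the upper half-plane, $r$ tends to $(x-\sigma)/(2\beta)-\mathrm iS(x)$, locally uniformly. So $G(z)\to\bar q/(-E(x)+\mathrm i\kappa S(x))$, and Stieltjes inversion gives the density. Since $X(r)-\xi_\pm=\beta(r\mp\sqrt w)^2/r$ and the zeros of $g$ are simple, $(z-\xi_\pm)G(z)\to0$ as $z\to\xi_\pm$. Hence the endpoints are not atoms.

(ii) We have $r_1<\sqrt w$ if and only if $\delta>0$. The function $X$ decreases on $(0,\sqrt w]$ and $X(w)=1$, so $\xM<1$ in both cases. The sign of $G$ follows from \eqref{e-G}, because $g<0$ on $(r_1,1)$.

(iii) Suppose that $-\sqrt w<r_2<0$, and let $x=X(r_2)$. We first show that $x>0$. If $r_2\ge-p/\bar p$, then $\bar qx=\bar\kappa+\kappa r_2\ge\bar\mu_l>0$. If $r_2<-p/\bar p$, then $r_2^2<w$ gives $|r_2|<\bar\mu_h/\mu_h$, and $x>0$ by the product form in \eqref{e-X}. As $\xi_-\ge0$, this completes the proof that the support lies in $[0,1)$. Finally,
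\[
\kappa(1-r_2)=1-\bar qx>1-x=(1-r_2)(\beta-\alpha/r_2),
\]
so $\kappa>\beta$, that is, $\mu_l>\mu_h$.
\end{proof}

\begin{lem}\label{l-rep}
Let $h(x)=1/(1-\bar qx)$, $t(x)=qxh(x)$ and $V_i=U_i-U_{i+1}$. For all $i,j\ge0$,
\[
\tau_{i,j}=c\int U_i\,h\,t^j\,d\nu,\qquad \pi_{i,j}=c\int V_i\,h\,t^j\,d\nu .
\]
Moreover, $d\hat\nu(x)=c\,d\nu(x)/(1-x)$ is a probability measure.
\end{lem}

\begin{proof}
Since $0\le\Theta_i(y)\le w^i$, we have $\Theta(y)\in\ell^2(b)$. By Lemma \ref{l-nu}, $I-uM$ is invertible for $0\le y\le1$. So \eqref{e-ff} and \eqref{e-KM} give $\Theta_i(y)=c\int U_i(x)(1-ux)^{-1}d\nu(x)$. On the support of $\nu$ we have $0\le t\le t(\xM)<1$ and $(1-ux)^{-1}=\sum_jh\,t^jy^j$. Comparing coefficients gives the formulas. The last assertion is $\Theta_0(1)=1$.
\end{proof}

\section{Analysis of minors}

In this section we reduce total positivity to the signs of one sequence of numbers. We begin with the terminology and the classical tools.

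\begin{defn}
A matrix is $\TP_k$ if all its minors of size at most $k$ are nonnegative, and $\STP_k$ if they are all positive. We allow $k=\infty$. The \emph{order} of the matrix is the supremum of those $k$ for which it is $\TP_k$.
\end{defn}

Nonnegative bidiagonal matrices and the Pascal matrix $\big(\binom nj\big)$ are $\TP_\infty$. We use the Cauchy--Binet formula and its integral form \cite{K68},
\begin{equation}\label{e-CB}
\det\Big[\int f_i\,g_n\,d\nu\Big]_{i,n=1}^k=\int_{x_1>\dots>x_k}\det[f_i(x_m)]\,\det[g_n(x_m)]\,d\nu^{\otimes k}.
\end{equation}
The following result can be found in \cite[Lemma 2.1]{P10}.

\begin{thm}[Fekete's lemma]\label{t-Fek}
Consider a matrix with $d\ge2$ columns and at least $d$ rows. Suppose that all minors of size $d-1$ in the first $d-1$ columns are positive, and that all minors of size $d$ with consecutive rows are positive. Then all minors of size $d$ are positive.
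\end{thm}

By reversing both rows and columns, one may use the last $d-1$ columns instead of the first.

Call a matrix $B=(B_{n,j})_{n,j\ge0}$ \emph{admissible} if it is $\TP_\infty$, its columns are summable, and its columns stay linearly independent when finitely many rows are deleted. We have
\begin{equation}\label{e-B}
h(x)t(x)^j=\sum_{n\ge0}B_{n,j}x^n,\qquad B_{n,j}=\binom njq^j\bar q^{\,n-j}.
\end{equation}
This $B$ is admissible, since it is a positive rescaling of the Pascal matrix and $\binom nj$ is a polynomial in $n$ of degree $j$. We write $\mathcal V(x)=\prod_{m<n}(x_n-x_m)$ for the Vandermonde determinant.

The next lemma shows that positivity spreads from the first rows to the whole matrix.

\begin{lem}\label{l-prop}
Let $(W_i)$ be either $(U_i)$ or $(V_i)$, and let $B$ be admissible. Suppose that for each $d\le k$ the quotient
\[
\det[W_{i-1}(x_m)]_{i,m=1}^d\big/\mathcal V(x)
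\]
is nonnegative for distinct $x_1,\dots,x_d$ in the support of $\nu$, and positive if they all lie in $(\xi_-,\xi_+)$. Then the matrix with entries $\int W_i(x)\sum_nB_{n,j}x^n\,d\nu(x)$ is $\STP_k$.
\end{lem}

\begin{proof}
Let $a_{i,n}=\int W_i\,x^n\,d\nu$ and $A=(a_{i,n})$. The matrix in question is $AB$. Since $M$ is tridiagonal, \eqref{e-KM} gives $a_{i,n}=0$ for $i>n$. By \eqref{e-U},
\begin{equation}\label{e-heat}
a_{i,n}=\alpha a_{i-1,n-1}+\sigma a_{i,n-1}+\beta a_{i+1,n-1},\qquad i,n\ge1.
\end{equation}
The factorization in \eqref{e-X} shows that the coefficient matrix of \eqref{e-heat} is a product of two nonnegative bidiagonal matrices. So it is $\TP_\infty$.

\emph{Step 1.} For $d\le k$ and $n\ge0$ we prove the following claim $C(d,n)$: every minor of $A$ with columns $n,\dots,n+d-1$ and rows in $\{0,\dots,n+d-1\}$ is positive. All other minors with these columns contain a zero row.

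We use induction on $d$ and, for fixed $d$, on $n$. Consider first consecutive rows $i,\dots,i+d-1$ with $i\le n$. If $i=0$, the minor is positive by \eqref{e-CB} and the hypothesis, because the support lies in $[0,1)$ and $\nu$ has a positive density on $(\xi_-,\xi_+)$. If $1\le i\le n$, expand the minor by \eqref{e-heat} and Cauchy--Binet. By $C(d,n-1)$ all terms are nonnegative. The term with rows $i-1,\dots,i+d-2$ has coefficient $\alpha^d$ and is positive. This proves the claim if $d=1$. If $d\ge2$, then $C(d-1,n+1)$ says that all minors of size $d-1$ in the last $d-1$ columns, with rows in $\{0,\dots,n+d-1\}$, are positive. Theorem \ref{t-Fek} now gives $C(d,n)$.

\emph{Step 2.} For $d\le k$, every minor of $A$ with rows $i,\dots,i+d-1$ and all column indices at least $i$ is positive. This follows from Step 1 by induction on $d$, using the transpose of Theorem \ref{t-Fek}. All other minors with these rows contain a zero column.

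\emph{Step 3.} Expand a minor of $AB$ with rows $i,\dots,i+d-1$ and arbitrary columns by Cauchy--Binet. The series converges absolutely, since the rows of $A$ are bounded and the columns of $B$ are summable. All terms are nonnegative. The chosen columns of $B$ have a nonzero minor of size $d$ in the rows $n\ge i$, so some term is positive. A last induction on $d$ with Theorem \ref{t-Fek} removes the restriction to consecutive rows.
\end{proof}

To apply the lemma we compute the determinants. Let $\Lambda$ be the linear functional on polynomials defined by $\Lambda(U_i)=1$ for all $i\ge0$, and put
\[
H_k(x_1,\dots,x_k)=\Lambda\Big(\prod_{m=1}^k(x-x_m)\Big),\qquad \theta=\frac{\rho_l}{1-\rho_h}\in(0,1).
\]

\begin{lem}\label{l-det}
For $k\ge1$,
\begin{equation}\label{e-det}
\det[U_{i-1}(x_m)]_{1}^k=\ell_0\cdots\ell_{k-1}\,\mathcal V(x),\qquad
\det[V_{i-1}(x_m)]_{1}^k=\ell_0\cdots\ell_k\,\mathcal V(x)H_k(x).
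\end{equation}
For every polynomial $f$,
\begin{equation}\label{e-Lam}
(1-\theta)\Lambda(f)=f(1)-\theta\int f\,d\hat\nu .
\end{equation}
\end{lem}

\begin{proof}
The first identity is Vandermonde's. For the second, take the square matrix with rows $(U_i(x_1),\dots,U_i(x_k),U_i(x))$, $0\le i\le k$. Its determinant is $\ell_0\cdots\ell_k\mathcal V(x_1,\dots,x_k)\prod_m(x-x_m)$. Applying $\Lambda$ in the variable $x$ turns the last column into a column of ones. Now subtract row $i+1$ from row $i$, for $i=0,\dots,k-1$ in turn, and expand along the last column. The result is $\det[V_{i-1}(x_m)]$.

The row sums of $M$ show that $\Lambda((x-1)U_i)$ equals $q/\bar q$ for $i=0$ and $0$ for $i\ge1$. By \eqref{e-KM} this is $(q/\bar q)\int U_i\,d\nu$. By linearity,
\[
\Lambda(f)=f(1)+\frac q{\bar q}\int\frac{f(1)-f(x)}{1-x}\,d\nu(x)=f(1)+\frac{q}{\bar qc}\Big(f(1)-\int f\,d\hat\nu\Big).
\]
Since $q/(\bar qc)=\theta/(1-\theta)$ by \eqref{e-c}, we obtain \eqref{e-Lam}.
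\end{proof}

The decisive numbers are
\[
D_k=H_k(\xM,\xi_+,\dots,\xi_+),\qquad k\ge1.
\]
They are governed by the function
\begin{equation}\label{e-Phi}
\Phi(s)=\theta\int_{[0,\xi_+)}\frac{\xM-x}{1-\xM}\Big(\frac{\xi_+-x}{1-\xi_+}\Big)^{s-1}d\hat\nu(x),\qquad s\ge0 .
\end{equation}

\begin{lem}[Key Lemma]\label{KL}\leavevmode
\begin{description}
\item[(i)] For $k\ge1$, $\ (1-\theta)D_k=(1-\xM)(1-\xi_+)^{k-1}\big[1-(-1)^k\Phi(k)\big]$. In particular, $D_k>0$ for odd $k$.
\item[(ii)] The function $\Phi$ is finite and convex, and $\Phi(0)\le\theta<1$. Hence $\Phi(s)\le1$ implies $\Phi<1$ on $[0,s)$.
\item[(iii)] If $D_1,\dots,D_k\ge0$, then $H_k\ge0$ at distinct points of the support of $\nu$, and $H_k>0$ if these points all lie below $\xi_+$.
\end{description}
\end{lem}

\begin{proof}
(i) Apply \eqref{e-Lam} to $f=(x-\xM)(x-\xi_+)^{k-1}$. The only possible mass in $[\xi_+,1)$ is at $\xM$, where $f$ vanishes.

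(ii) If $\delta\le0$, then $\xM=\xi_+$ and $\Phi(0)=\theta$. Let $\delta>0$ and $\xi_+<z<\xM$. We integrate the identity
\[
\frac{(1-z)(\xM-x)}{(z-x)(1-x)}=\frac{\xM-z}{z-x}+\frac{1-\xM}{1-x}
\]
against $c\,d\nu$. Since $G(z)<0$ by Lemma \ref{l-nu}(ii), we get
\[
(1-z)\int_{[0,\xi_+)}\frac{\xM-x}{z-x}\,d\hat\nu(x)=c(\xM-z)G(z)+1-\xM<1-\xM .
\]
Monotone convergence as $z\downarrow\xi_+$ gives $\Phi(0)\le\theta$. The base of the power in \eqref{e-Phi} is bounded, so $\Phi$ is finite. It is convex because it is a positive mixture of exponential functions of $s$.

(iii) Let $D_d'=\Lambda((x-\xi_+)^d)$. Then $D_0'=1$ and $D_d'=D_d+(\xM-\xi_+)D_{d-1}'$, so $D_d'\ge0$ for $d\le k$. Since $H_k$ is symmetric, we may assume $x_1>\dots>x_k$. The support has at most one point above $\xi_+$. Hence $\varepsilon_1=\xM-x_1$ and $\varepsilon_m=\xi_+-x_m$, $m\ge2$, are nonnegative. Expand
\[
\prod_{m=1}^k(x-x_m)=\big((x-\xM)+\varepsilon_1\big)\prod_{m=2}^k\big((x-\xi_+)+\varepsilon_m\big)
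\]
and apply $\Lambda$. Each term is a product of some of the $\varepsilon_m$ with one $D_d$ or $D_d'$, $d\le k$. All terms are nonnegative, and one of them is $\varepsilon_1\cdots\varepsilon_k$.
\end{proof}

\section{Exact tail asymptotics for the minors}

In this section we show that the sign of $D_k$ is visible far out along the low-priority direction. Define
\[
\mathcal T_k(j)=\det[\tau_{i,j+n}]_{i,n=0}^{k-1},\qquad \mathcal P_k(j)=\det[\pi_{i,j+n}]_{i,n=0}^{k-1}.
\]
Let $y_0=1/t(\xi_+)$, $\eta=t(\xM)$ and $\chi=t'(\xi_+)/t(\xi_+)$. Put $\gamma=-1/2$ if $\delta=0$, and $\gamma=1/2$ otherwise. Since $E$ is affine and $E(\xi_+)=\delta$, Lemma \ref{l-nu}(i) shows that the limit
\[
K=\lim_{x\uparrow\xi_+}(\xi_+-x)^{-\gamma}\nu'(x)
\]
exists and is positive. We also set
\[
L_k=c^k\ell_0\cdots\ell_{k-1}q^{k(k-1)/2},\qquad I_n=K^n\chi^{-n(n+\gamma)}\prod_{m=0}^{n-1}m!\,\Gamma(m+\gamma+1),
\]
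\[
C_k=\begin{cases}
L_k\,\nu(\{\xM\})\,h(\xM)^k\,h(\xi_+)^{k(k-1)}(\xM-\xi_+)^{2k-2}\,I_{k-1},&\delta>0,\\[2pt]
L_k\,h(\xi_+)^{k^2}I_k,&\delta\le0.
\end{cases}
\]

\begin{thm}\label{t-asy}
Let $\rho<1$ and fix $k\ge1$. As $j\to\infty$:
\begin{description}
\item[(i)] if $\delta>0$, then $\mathcal T_k(j)\sim C_k\,j^{-(k-1)(k-1/2)}\,\eta^{j}\,y_0^{-(k-1)j}$;
\item[(ii)] if $\delta=0$, then $\mathcal T_k(j)\sim C_k\,j^{-k(k-1/2)}\,y_0^{-kj}$;
\item[(iii)] if $\delta<0$, then $\mathcal T_k(j)\sim C_k\,j^{-k(k+1/2)}\,y_0^{-kj}$.
\end{description}
In all three cases,
\begin{equation}\label{e-ratio}
\lim_{j\to\infty}\frac{\mathcal P_k(j)}{\mathcal T_k(j)}=\ell_kD_k .
\end{equation}
\end{thm}

\begin{proof}
We have $t(x)-t(x')=q(x-x')h(x)h(x')$. So Lemma \ref{l-rep}, \eqref{e-CB} and \eqref{e-det} give
\begin{equation}\label{e-Tk}
\mathcal T_k(j)=L_k\int_{x_1>\dots>x_k}\mathcal V(x)^2\prod_{m=1}^kh(x_m)^k\,t(x_m)^j\,d\nu^{\otimes k}.
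\end{equation}
The same formula holds for $\mathcal P_k(j)$ with the extra factor $\ell_kH_k(x)$ in the integrand.

For $f$ continuous on $[0,\xi_+]^n$, we claim that
\begin{equation}\label{e-Lap}
j^{n(n+\gamma)}y_0^{nj}\int_{\xi_+\ge x_1>\dots>x_n}f\,\mathcal V^2\prod_{m=1}^nt(x_m)^j\,d\nu^{\otimes n}\longrightarrow f(\xi_+,\dots,\xi_+)\,I_n .
\end{equation}
Choose $\varepsilon\in(0,\xi_+-\xi_-)$ so small that on $[\xi_+-\varepsilon,\xi_+)$,
\[
y_0t(x)\le e^{-\chi(\xi_+-x)/2},\qquad \nu'(x)\le2K(\xi_+-x)^\gamma .
\]
Since $t$ is nonnegative and strictly increasing, the region $x_n<\xi_+-\varepsilon$ contributes an exponentially small amount to the left side of \eqref{e-Lap}. In the remaining region substitute $x_m=\xi_+-s_m/(\chi j)$. By dominated convergence the limit is
\[
f(\xi_+,\dots,\xi_+)\,K^n\chi^{-n(n+\gamma)}\int_{0<s_1<\dots<s_n}\mathcal V(s)^2\prod_{m=1}^ns_m^\gamma e^{-s_m}\,ds .
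\]
The last integral is the Laguerre form of Selberg's integral and equals $\prod_{m=0}^{n-1}m!\,\Gamma(m+\gamma+1)$; see \cite[Chapter 17]{Me}. This proves \eqref{e-Lap}.

If $\delta\le0$, apply \eqref{e-Lap} to \eqref{e-Tk} with $n=k$. If $\delta>0$, the part of \eqref{e-Tk} with $x_1\le\xi_+$ is $O(y_0^{-kj})$, which is negligible because $\eta>1/y_0$. In the other part $x_1=\xM$, and we apply \eqref{e-Lap} with $n=k-1$. This proves (i)--(iii). For $\mathcal P_k(j)$, the extra factor is evaluated at $(\xM,\xi_+,\dots,\xi_+)$, which gives \eqref{e-ratio}.
\end{proof}

\begin{rem}
The number $y_0$ is the smaller branch point in \cite{SLD}, and the polynomial $F$ of that paper satisfies $F(y_0)=2\beta(1-\sqrt w)\delta/(q\xi_+^2)$. So for $k=1$ we recover the three regimes found there. For comparing constants, note that the marginal distribution is $\tau_{0,j}=\kappa\pi_{0,j}+(\bar q\kappa/q)\pi_{0,j+1}$ by \eqref{e-cut}. The second term is missing in \cite[Section 5.3]{SLD}.
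\end{rem}

\section{Total positivity of the stationary distribution}

We first treat the tail matrix $T$. We then find the order of $\Pi$ and decide when it is infinite.

\subsection{Total positivity of the tail probabilities}

\begin{thm}\label{t-tail}
Let $\rho<1$. Then $T$ is $\STP_\infty$. In particular, for each $i\ge1$ the probability $\mathbb P(Q_1\ge i\mid Q_2=j)$ is strictly increasing in $j$. Its limit is $r_1^i$ if $\delta\ge0$, and $w^{i/2}\big(1+i|\delta|/(\kappa\sqrt w)\big)$ if $\delta<0$.
\end{thm}

\begin{proof}
By \eqref{e-det}, Lemma \ref{l-prop} applies to $(U_i)$ for every $k$. With Lemma \ref{l-rep} and \eqref{e-B}, this shows that $T$ is $\STP_\infty$. The minors of size two show that $\tau_{i,j}/\tau_{0,j}$ is strictly increasing in $j$. The probability measures proportional to $ht^jd\nu$ concentrate at $\xM$, so the limit is $U_i(\xM)$. The stated values solve \eqref{e-U} at $x=\xM$.
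\end{proof}

\subsection{Exact order of the joint probabilities}

We now state the main result.

\begin{thm}\label{t-order}
Let $\rho<1$ and $n\ge1$. The following are equivalent:
\begin{description}
\item[(i)] $\Pi$ is $\STP_{2n+1}$;
\item[(ii)] $\Pi$ is $\TP_{2n}$;
\item[(iii)] $\mathcal P_{2n}(j)\ge0$ for infinitely many $j$;
\item[(iv)] $\Phi(2n)\le1$, or equivalently $D_{2n}\ge0$.
\end{description}
Thus the order of $\Pi$ is $1+2\sup\{n\ge0:\Phi(2n)\le1\}$, which is odd or infinite.
\end{thm}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii). Since $\mathcal T_{2n}(j)>0$, (iii) and \eqref{e-ratio} give $D_{2n}\ge0$. This is equivalent to $\Phi(2n)\le1$ by Lemma \ref{KL}(i).

Assume (iv). By Lemma \ref{KL}(ii), $\Phi(2m)\le1$ for all $m\le n$. By Lemma \ref{KL}(i), $D_1,\dots,D_{2n+1}\ge0$. Lemma \ref{KL}(iii) and \eqref{e-det} then show that $(V_i)$ satisfies the hypothesis of Lemma \ref{l-prop} with $k=2n+1$. By Lemma \ref{l-rep} and \eqref{e-B}, we obtain (i).
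\end{proof}

For $n=1$ the criterion is simple.

\begin{cor}\label{c-TP2}
Let $\rho<1$. The two queue lengths are likelihood ratio dependent, that is, $\Pi$ is $\TP_2$, if and only if
\begin{equation}\label{e-TP2}
(1-\bar q\xM)(1-\bar q\xi_+)\ge q\bar p\mu_l .
\end{equation}
If \eqref{e-TP2} fails, then $\pi_{1,j}/\pi_{0,j}$ is strictly decreasing for all large $j$.
\end{cor}

\begin{proof}
Let $f=\bar qx-1=\kappa(U_1-U_0)$. Then $\Lambda(f)=0$, and $\Lambda(fU_1)=-q$ by \eqref{e-U}. So $\Lambda(f^2)=-q\kappa$, and
\[
\bar q^2D_2=\Lambda\big((f+1-\bar q\xM)(f+1-\bar q\xi_+)\big)=(1-\bar q\xM)(1-\bar q\xi_+)-q\kappa .
\]
Both assertions now follow from Theorem \ref{t-order}.
\end{proof}

\begin{rem}\label{r-ex}
Take $p=0.2$, $q=0.1$ and $\mu_h=\mu_l=0.35$. Then $\xM\ge\xi_+>0.97$, so the left side of \eqref{e-TP2} is less than $0.017$. The right side is $0.028$. In this queue, once the low-priority backlog is long, each further low-priority customer lowers the odds of one high-priority customer against none.
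\end{rem}

\subsection{Total positivity of all orders}

If $w\le17-12\sqrt2$, let $v$ be the smaller root of
\begin{equation}\label{e-v}
v^2-(1-4\sqrt w+w)\,v+w=0 .
\end{equation}
The proof below shows that $0<v\le\sqrt w$.

\begin{thm}\label{t-inf}
Let $\rho<1$. The following are equivalent:
\begin{description}
\item[(i)] $\Pi$ is $\TP_\infty$;
\item[(ii)] $\Pi$ is $\STP_\infty$;
\item[(iii)] $\xi_+-\xm\le1-\xi_+$;
\item[(iv)] $w\le17-12\sqrt2$ and
\begin{equation}\label{e-second}
\bar p\mu_l(1+v)\le q+2\bar q\bar p\mu_h(1-\sqrt w)^2 .
\end{equation}
\end{description}
If $\mu_l\le\mu_h$, they are equivalent to $w\le17-12\sqrt2$ alone.
\end{thm}

\begin{proof}
By Theorem \ref{t-order}, both (i) and (ii) mean that $\Phi(2n)\le1$ for all $n$. If (iii) holds, the base of the power in \eqref{e-Phi} is at most $1$ on the support. So $\Phi(s)\le\Phi(0)<1$ for all $s$. If (iii) fails, the base exceeds $1$ on a set of positive measure, and $\Phi(s)\to\infty$. Thus (i), (ii) and (iii) are equivalent.

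Put $\zeta=2\xi_+-1$, so that (iii) reads $\xm\ge\zeta$. This requires $\xi_-\ge\zeta$. By \eqref{e-gap}, the latter means $4\sqrt w\le(1-\sqrt w)^2$, that is, $\sqrt w\le3-2\sqrt2$, or $w\le17-12\sqrt2$. If $\mu_l\le\mu_h$, then $\xm=\xi_-$ by Lemma \ref{l-nu}(iii). This proves the last assertion.

Now suppose that $\xi_-\ge\zeta$. The function $X$ decreases from $\xi_-$ to $-\infty$ on $[-\sqrt w,0)$. So $\zeta=X(-v)$ for a unique $v\in(0,\sqrt w]$, and this equation is \eqref{e-v}. By Lemma \ref{l-nu}(iii), $\xm\ge\zeta$ if and only if $g$ has no zero in $(-v,0)$. Since $g(0)>0$ and $g$ has at most one negative zero, which is simple, this is equivalent to $g(-v)\ge0$. The last inequality says that
\[
\kappa(1+v)\le1-\bar q\zeta=q+2\bar q(1-\xi_+),
\]
which is \eqref{e-second}.
\end{proof}

\begin{rem}
Condition \eqref{e-second} cannot be dropped in general. For $p=0.0001$, $q=0.1$, $\mu_h=0.01$ and $\mu_l=0.5$, we have $w<0.01$, but \eqref{e-second} fails.
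\end{rem}

\begin{cor}\label{c-odd}
Every odd positive integer is the order of $\Pi$ for some stable parameters. These can be chosen with $\mu_l=\mu_h$ and $p+q+\mu_h+\mu_l=1$.
\end{cor}

\begin{proof}
Let $q=0.1$, $0<p\le0.2$ and $\mu_h=\mu_l=(0.9-p)/2$. All these queues are stable. At $p=0.2$ the order is $1$ by Remark \ref{r-ex}, so $D_{2n}<0$ for every $n\ge1$. For small $p$ the order is infinite by Theorem \ref{t-inf}, so $D_{2n}\ge0$.

The numbers $\Lambda(x^m)$, $\xi_+$ and $\xM=X(\min\{r_1,\sqrt w\})$ are continuous in $p$, and hence so is $D_{2n}$. Thus $D_{2n}=0$ for some $p$, which means $\Phi(2n)=1$. By Lemma \ref{KL}(ii), $\Phi(2n+2)>1$. So the order for this $p$ is $2n+1$.
\end{proof}

\section{Total positivity for the continuous-time model}

Finally, consider the two-class $M/M/1$ preemptive priority queue of \cite{LZ,M81}. Let the arrival rates be $\lambda_h,\lambda_l>0$ and the service rates $\omega_h,\omega_l$. Put $w=\lambda_h/\omega_h$ and $\varrho=\lambda_l/\omega_l$. Let $\widetilde\Pi$ and $\widetilde T$ be the stationary matrix and its tail matrix.

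\begin{thm}\label{t-ct}
Let $w+\varrho<1$.
\begin{description}
\item[(i)] The matrix $\widetilde T$ is $\STP_\infty$. After a rescaling of time, there is a stable discrete-time queue with
\begin{equation}\label{e-match}
\alpha=\lambda_h,\qquad \beta=\omega_h,\qquad q/\bar q=\lambda_l,\qquad \kappa/\bar q=\omega_l,
\end{equation}
and $\widetilde\Pi$ has the same order as its matrix $\Pi$. In particular, the order of $\widetilde\Pi$ is odd or infinite.
\item[(ii)] The matrix $\widetilde\Pi$ is $\TP_\infty$ if and only if $w\le17-12\sqrt2$ and $\omega_l(1+v)\le\lambda_l+2\omega_h(1-\sqrt w)^2$, with $v$ as in \eqref{e-v}. If $\omega_l\le\omega_h$, the first condition suffices.
\item[(iii)] Let $\omega_l=\omega_h$. If $w+\varrho>\sqrt w$, then $\widetilde\Pi$ is $\TP_2$ if and only if $w\le1/4$. If $w+\varrho\le\sqrt w$, it is $\TP_2$ if and only if $\sqrt\varrho-\varrho\le(1-\sqrt w)^2$.
\end{description}
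\end{thm}

\begin{proof}
(i) Multiplying all rates by a small constant does not change $\widetilde\Pi$. The map $(p,\mu_h,q,\mu_l)\mapsto(\alpha,\beta,q/\bar q,\kappa/\bar q)$ has the identity as its Jacobian at the origin, and it preserves the signs of the coordinates near the origin. So for small rates \eqref{e-match} has a solution in $(0,1)^4$. This solution is stable, because $\mu_l(1-\rho)=\kappa(1-w)-q=\kappa(1-w-\varrho)$.

The generating functions $\widetilde\Theta_i(y)$ of the rows of $\widetilde T$ satisfy $\widetilde\Theta_i(1)=w^i$ and the balance equations
\begin{align*}
\big(\lambda_l(1-y)+\lambda_h+\omega_h\big)\widetilde\Theta_i&=\lambda_h\widetilde\Theta_{i-1}+\omega_h\widetilde\Theta_{i+1},\qquad i\ge1,\\
\lambda_ly\,\widetilde\Theta_0&=\omega_l\big(\widetilde\Theta_0-\widetilde\Theta_1-\tilde\pi_{0,0}\big).
\end{align*}
With $z=1+\lambda_l(1-y)=(1-qy)/\bar q$, these read $(zI-M)\widetilde\Theta=\omega_l\tilde\pi_{0,0}\,e_0$, where $M$ is the matrix in \eqref{e-ff}. Taking $y=1$ gives $\omega_l\tilde\pi_{0,0}=c$. As in Lemma \ref{l-rep}, we obtain
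\[
\tilde\tau_{i,j}=\bar qc\int U_i\,h\,\tilde t^{\,j}\,d\nu,\qquad \tilde\pi_{i,j}=\bar qc\int V_i\,h\,\tilde t^{\,j}\,d\nu,\qquad \tilde t=qh .
\]

Here $h\tilde t^{\,j}=\sum_n\binom{n+j}jq^j\bar q^{\,n}x^n$. This coefficient matrix is admissible, since $\binom{n+j}j=\sum_m\binom nm\binom jm$ is $\TP_\infty$ and has degree $j$ in $n$. So Lemma \ref{l-prop} applies. Moreover, $\tilde t$ is positive and smooth on $[0,1]$ with $\tilde t'>0$, and $\tilde t(x)-\tilde t(x')=q\bar q(x-x')h(x)h(x')$. So the proof of Theorem \ref{t-asy} applies with $\tilde t$ in place of $t$ and a different positive constant $L_k$, and \eqref{e-ratio} holds with the same $D_k$. The proofs of Theorems \ref{t-tail} and \ref{t-order} now give (i).

(ii) Divide \eqref{e-second} by $\bar q$ and use \eqref{e-match}. If $\omega_l\le\omega_h$, then $\kappa<\beta$, so $\mu_l<\mu_h$.

(iii) Here $\kappa=\bar q\beta$ and $g(r)=\bar q\beta\,[w-(w+\varrho)r]$. So $r_1=w/(w+\varrho)$, and $\delta>0$ if and only if $w+\varrho>\sqrt w$. We have
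\[
1-\bar q\xi_+=\kappa\big[\varrho+(1-\sqrt w)^2\big],\qquad q\kappa=\kappa^2\varrho .
\]
If $\delta>0$, then $1-\bar q\xM=\kappa(1-r_1)=\kappa\varrho/(w+\varrho)$. So \eqref{e-TP2} becomes $(1-\sqrt w)^2\ge w$, that is, $w\le1/4$. If $\delta\le0$, it becomes $\varrho+(1-\sqrt w)^2\ge\sqrt\varrho$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AW} Abate, J., Whitt, W.: Asymptotics for $M/G/1$ low-priority waiting-time tail probabilities. Queueing Systems 25, 173--233 (1997).
\bibitem{CLW} Chen, X., Liang, H., Wang, Y.: Total positivity of recursive matrices. Linear Algebra Appl. 471, 383--393 (2015).
\bibitem{K68} Karlin, S.: Total Positivity, Vol. I. Stanford University Press (1968).
\bibitem{KM1} Karlin, S., McGregor, J.: Random walks. Illinois J. Math. 3, 66--81 (1959).
\bibitem{KM2} Karlin, S., McGregor, J.: Coincidence properties of birth and death processes. Pacific J. Math. 9, 1109--1140 (1959).
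\bibitem{L66} Lehmann, E.L.: Some concepts of dependence. Ann. Math. Statist. 37, 1137--1153 (1966).
\bibitem{LZ} Li, H., Zhao, Y.Q.: Exact tail asymptotics in a priority queue---characterizations of the preemptive model. Queueing Systems 63, 355--381 (2009).
\bibitem{Me} Mehta, M.L.: Random Matrices, 3rd edn. Elsevier (2004).
\bibitem{M81} Miller, D.R.: Computation of steady-state probabilities for $M/M/1$ priority queues. Oper. Res. 29, 945--958 (1981).
\bibitem{P10} Pinkus, A.: Totally Positive Matrices. Cambridge University Press (2010).
\bibitem{SY} Saitoh, N., Yoshida, H.: The infinite divisibility and orthogonal polynomials with a constant recursion formula in free probability theory. Probab. Math. Statist. 21, 159--170 (2001).
\bibitem{S98} Scheinhardt, W.R.W.: Markov-Modulated and Feedback Fluid Queues. Ph.D. thesis, University of Twente (1998).
\bibitem{SSAH} Sleptchenko, A., Selen, J., Adan, I., van Houtum, G.-J.: Joint queue length distribution of multi-class, single-server queues with preemptive priorities. Queueing Systems 81, 379--395 (2015).
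\bibitem{SLD} Song, Y., Liu, Z., Dai, H.: Exact tail asymptotics for a discrete-time preemptive priority queue. arXiv:1401.7722 (2014).
\bibitem{ZK} Zuk, J., Kirszenblat, D.: Analytic approach to the non-preemptive Markovian priority queue. arXiv:2312.03992 (2023).
\end{thebibliography}

\end{document}
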